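# Backhaul–Power Tradeoff of Content-Centric Sparse Multicast Beamforming in Large-Scale C-RAN

Claude

*Autonomous unpublished manuscript*

***Abstract*—Content-centric sparse multicast beamforming balances backhaul traffic against transmit power in a cache-enabled cloud radio access network (C-RAN). Existing algorithms reach critical points of this NP-hard problem, but do not reveal its optimal value. In this paper, that value is determined up to polylogarithmic factors in the backhaul budget and in the target signal-to-interference-plus-noise ratio (SINR) $\gamma$. The network has $N$ base stations (BSs) and $N$ users placed uniformly in a square of area $N$, with Rayleigh fading and path-loss exponent $\alpha>2$, and each BS caches the most popular contents. The result holds for every popularity distribution and cache size, for budgets of at least one backhaul link per user, and for $\mathrm{polylog}\,N\le\gamma\le N^{(\alpha-2)/2}$. The minimum power is an explicit product generated by a scalar recursion. The converse covers all linear beamformers and BS clusterings, and a first-order algorithm matches it when the number of antennas per BS exceeds a constant depending on $\alpha$. At high SINR, user-centric transmission needs $\gamma^{2/(\alpha-2)+o(1)}$ links per user whatever its power. In contrast, under Zipf requests with parameter $1<\tau<2$ and no caching, content-centric transmission can exchange power for backhaul, down to the exponent $2(2-\tau)/(\alpha\tau-2)$ and no further.**

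***Index Terms*—Backhaul–power tradeoff, caching, content-centric, converse, first-order algorithm, large-scale C-RAN, sparse multicast beamforming.**

## I. Introduction

When many users request the same content, a cloud radio access network (C-RAN) can serve them with one multicast beam from a cluster of base stations (BSs). A larger cluster suppresses more interference, but each BS in it must either cache the content or fetch it over a backhaul link. Tao *et al.* [1] formulated the resulting joint design of clusters and beamformers, and computed backhaul–power tradeoff curves for small networks. Li, Xia, and Wu [2] then made the design scalable with a first-order algorithm, which converges to a critical point of a penalized formulation.

However, multicast beamforming is NP-hard even with one group and no clustering [3], and fast algorithms such as [2], [4], [5] come with no bound on their distance from the global optimum. The questions that motivate the content-centric architecture therefore remain open. How much backhaul does a large network need at a given target signal-to-interference-plus-noise ratio (SINR)? How much of it can be replaced by power or by caches? Is the advantage over user-centric transmission a constant factor, or a change of order?

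Fundamental limits are known for neighboring models. Cooperation within clusters of fixed size leads to rate saturation [6]. Degrees of freedom have been studied under local channel knowledge [7], limited message sharing [8], and edge caching [9]. Scaling laws under Zipf popularity have been derived for multihop and backhaul-limited caching networks [10], [11]. These works do not give the minimum power of multicast beamforming as a function of the number of backhaul links. The closest result to ours is by Joudeh and Clerckx [12], who consider one transmitter with too few antennas. They send the largest group at a higher power level, so that the other beams need not be nulled at its users, and prove that this two-level design is optimal in degrees of freedom among classical beamformers.

In this paper, we determine the backhaul–power tradeoff of a large random C-RAN with most-popular caching and arbitrary popularity. The determination is up to polylogarithmic factors in backhaul and SINR, over the parameter range (6) below. In particular, we observe that a user can afford to have only a limited number of contents nulled, and that this number is larger for users of rare contents, because there are fewer of them. All remaining contents must be overpowered. This forces a staircase of power levels, with the most popular contents on top, whose steps are generated by a scalar recursion. We prove that no choice of clusters and beamformers can avoid the staircase, even with full knowledge of the fading. We also give a first-order algorithm that realizes it with a sufficiently large constant number of antennas per BS. To our knowledge, these are the first matching bounds on the global optimum of the problem in [1], [2].

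Several ingredients have earlier origins. The staircase is a spatial, multi-level counterpart of [12]. The effect of nulling the nearest interferers, which underlies the exponent $2/(\alpha-2)$, is familiar from [13]. The converse uses a union bound over sparse vectors, as in proofs of restricted isometry [14]. The decay estimate for the algorithm is in the spirit of the moment method of [15].

Section II describes the model and the recursion. Section III presents the algorithm, and Section IV proves the converse. Section V derives explicit scaling laws, and Section VI concludes.

## II. System Model and Problem Formulation

Consider $N$ BSs with $L$ antennas each and $N$ single-antenna users, all placed independently and uniformly in a square of area $N$. Given the locations, the channels from BS $n$ to user $k$ are independent, with

$$\mathbf h_{k,n}\sim\mathcal{CN}\big(\mathbf 0,(1+d_{k,n})^{-\alpha}\mathbf I_L\big),$$

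where $d_{k,n}$ is the distance and $\alpha>2$. Let $\mathbf h_k\in\mathbb C^{NL}$ be the network-wide channel of user $k$, and let $\mathbf H$ have rows $\mathbf h_k^H$. The noise power is one.

User $k$ independently requests a content $f_k$, drawn from an arbitrary distribution $q_1\ge q_2\ge\cdots$ with tail $Q(x)=\sum_{f>x}q_f$. As in the simulations of [2], every BS caches the contents $1,\dots,C$. Each requested content $f$ has a beamformer $\mathbf w_f$ with blocks $\mathbf w_{f,n}\in\mathbb C^L$, and

$$\mathrm{SINR}_k=\frac{|\mathbf h_k^H\mathbf w_{f_k}|^2}{1+\sum_{f\ne f_k}|\mathbf h_k^H\mathbf w_f|^2}.\tag{1}$$

We call the numerator the *signal* of user $k$. A backhaul link is used whenever $f>C$ and $\mathbf w_{f,n}\neq\mathbf 0$. With a budget of $\beta$ links per user, the minimum power per user is

$$P^\star(\beta,\gamma)=\min\ \frac1N\sum_f\|\mathbf w_f\|_2^2,\tag{2a}$$

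$$\text{s.t.}\quad \mathrm{SINR}_k\ge\gamma\ \ \forall k,\qquad \sum_{f>C}\big|\{n:\mathbf w_{f,n}\ne\mathbf 0\}\big|\le\beta N,\tag{2b}$$

with $P^\star=\infty$ if (2) is infeasible. The beamformers may depend on all locations, requests, and channels. The weighted network cost of [1], [2], with content rate $R$ and power weight $\eta$, has optimal value $N\min_\beta\{R\beta+\eta P^\star(\beta,\gamma)\}$.

To describe $P^\star$, set $Q_0=1$ and, for $i\ge1$,

$$D_i=\frac{\beta}{Q_{i-1}},\qquad Q_i=Q(C+D_i),\qquad \rho_i^2=\frac{D_i}{Q_i},\tag{3}$$

$$A_i=\gamma Q_i\rho_i^{2-\alpha}=\gamma\,Q_i^{\alpha/2}D_i^{1-\alpha/2}.\tag{4}$$

If $Q_i=0$, we put $A_i=0$ and stop. Define

$$\Phi(\beta,\gamma)=\gamma\prod_{i\ge1}\max\{1,A_i\}.\tag{5}$$

These quantities have a simple meaning. A population of density $Q_{i-1}$ can afford about $D_i$ nulls per user. It spends them on the $D_i$ most popular uncached contents, and on the rarer contents requested within distance $\rho_i$. The remaining interferers have density $Q_i$, and overpowering them costs a factor $A_i$.

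Throughout the paper, $\Lambda=(\ln N)^{\alpha+6}$, $N$ exceeds a constant depending only on $(\alpha,L)$, and

$$\beta\ge1,\qquad \Lambda\le\gamma\le N^{(\alpha-2)/2}.\tag{6}$$

By induction, $Q_i$ and $A_i$ are nonincreasing and $D_i\ge 1$ is nondecreasing. Let $J$ be the number of indices with $A_i>1$. From (4),

$$D_i\le\rho_i^2\le N,\qquad Q_i\ge\gamma^{-2/\alpha}\ge N^{-(1-2/\alpha)},\qquad 1\le i\le J.\tag{7}$$

Hence $\lfloor D_i\rfloor$ takes at most $N$ values for $i\le J$. If $Q_i=Q_{i-1}$ for some $i\le J$, all later terms repeat. Therefore, either $J=\infty$ and $\Phi=\infty$, or $J\le N$. These facts do not use the lower bound on $\gamma$.

We write $x\lesssim y$ if $x\le cy$ for a constant $c=c(\alpha,L)$. The symbol $c_\alpha$ denotes constants depending only on $\alpha$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $N^{-\omega(1)}$, uniformly in all other parameters. Polynomially many such events may be intersected.

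Divide the square into equal *tiles* of side $\ell\in[\ln N,2\ln N]$. By the Chernoff bound, w.o.p. every tile contains between $\ell^2/2$ and $2\ell^2$ users, and likewise for BSs. We assume this from now on. For tiles $a,b$, let $\delta_{ab}$ be one plus the maximum-norm distance between their integer coordinates. If $\delta_{ab}\ge3$, the tiles are at distance at least $\delta_{ab}\ell/3$.

*Lemma 1: (Norm Bound)* Assign the rows and columns of a random matrix $\mathbf Z$ to tiles, with at most $\mu\ell^2$ of each per tile, where $\mu\ge1$. Suppose that the blocks $\mathbf Z_{ba}$ are independent and circularly symmetric Gaussian, with $\mathbb E|\mathbf x^H\mathbf Z_{ba}\mathbf y|^2\le v\delta_{ab}^{-\alpha}$ for all unit vectors $\mathbf x,\mathbf y$. Then w.o.p. $\|\mathbf Z\|_2^2\le c_\alpha\mu v\ell^2$. In particular, w.o.p. $\|\mathbf H\|_2^2\lesssim\ell^2$.

*Proof:* See Appendix A. ■

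## III. Proposed First-Order Algorithm

Assume that $\Phi(\beta,\gamma)<\infty$. The algorithm first chooses the clusters and the received power levels from the locations and requests alone. It then realizes these levels by a linear iteration.

### A. Choosing Clusters and Power Levels

Let $F_0=0$ and $F_i=C+D_i$. User $k$ belongs to *layer* $i<J$ if $F_i<f_k\le F_{i+1}$, and to layer $J$ if $f_k>F_J$. Thus a user is in layer $i$ or above with probability $Q_i$. The target signal in layer $i$ is

$$p_i=\ell^{-\alpha}\gamma\prod_{j=i+1}^{J}A_j,\qquad p_0\ge\cdots\ge p_J\ge1.\tag{8}$$

A user in layer $i$ and tile $b$ *claims* the following contents:

1) every requested content $f\le F_{i+1}$;
2) every content requested in a tile $a$ with $\delta_{ab}\le\rho_{i+1}$.

Since $\rho_{i+1}\ge1$, each user claims its own content. Let $S_f$ be the set of tiles containing a user who claims $f$. The cluster of $f$ consists of the BSs in these tiles.

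Let $\mathbf t_f\in\mathbb C^N$ have entry $\sqrt{p_i}$ at each user who requests $f$, where $i$ is that user's layer, and zero elsewhere. The goal is to make $\mathbf H\mathbf w_f$ equal to $\mathbf t_f$ at all users in $S_f$.

### B. Computing the Beamformers

For each tile $a$, consider the channel matrix from its antennas to the users in all tiles $b$ with $\delta_{ab}\le2$. Let $\mathbf B_a$ consist of those columns of its pseudo-inverse that correspond to the users in $a$. Put $\mathbf B=\mathrm{blkdiag}(\mathbf B_a)$.

*Lemma 2: (Local Precoding)* If $L\ge L_0(\alpha)$, then w.o.p. all these channel matrices have full row rank, and $\|\mathbf B_a\|_2^2\le c_\alpha\ell^{\alpha-2}/L$ for all $a$.

*Proof:* See Appendix A. ■

Consequently, $\mathbf H\mathbf B=\mathbf I+\mathbf E$, where $\mathbf E_{ba}=\mathbf H_{ba}\mathbf B_a$ for $\delta_{ab}\ge3$, and $\mathbf E_{ba}=\mathbf 0$ otherwise.

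Condition on the locations, the requests, and the channel blocks with $\delta_{ab}\le2$. This fixes $\mathbf B$, and leaves the rows $\mathbf e_k$ of $\mathbf E$ independent and Gaussian. For a fixed vector $\mathbf z$ and a user $k$ in tile $b$,

$$\mathbb E|\mathbf e_k\mathbf z|^2\le\kappa\ell^{-2}\sum_a\delta_{ab}^{-\alpha}\|\mathbf z_a\|_2^2,\qquad\kappa=c_\alpha/L.\tag{9}$$

By Lemma 1, after enlarging $L_0$, w.o.p. $\|\mathbf E\|_2\le1/2$. Hence $\mathbf I+\mathbf E_{SS}$ is invertible for every set of tiles $S$. The desired beamformer is $\mathbf B\mathbf z_f$, where $\mathbf z_f$ is supported on $S_f$ and solves

$$(\mathbf I+\mathbf E_{S_fS_f})\,\mathbf z_f=\mathbf t_f\quad\text{on }S_f.\tag{10}$$

A cluster may be very irregular, and the signals that cancel interference inside it create new interference outside it. The next lemma shows that this does not destroy the path-loss decay.

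*Lemma 3: (Spatial Decay)* Let $L\ge L_0(\alpha)$. Then w.o.p., for every user $k$, with $b$ denoting its tile,

$$\sum_{f:\,b\notin S_f}|\mathbf h_k^H\mathbf B\mathbf z_f|^2\le e\sum_{f:\,b\notin S_f}\ \sum_a\delta_{ab}^{-\alpha}\|\mathbf t_{f,a}\|_2^2.\tag{11}$$

*Proof:* Work under the above conditioning. Put $\nu=\lfloor\ell^2\rfloor$, and write $\langle X\rangle=(\mathbb E|X|^\nu)^{1/\nu}$. Fix a vector $\mathbf t$ and let $Y_b=\sum_a\delta_{ab}^{-\alpha}\|\mathbf t_a\|_2^2$. For any tiles $a,b,s$, one of $\delta_{ba},\delta_{as}$ is at least $\delta_{bs}/2$. Since $\sum_a\delta_{ab}^{-\alpha}\le c_\alpha$, it follows that

$$\sum_a\delta_{ab}^{-\alpha}Y_a\le c_\alpha Y_b.\tag{12}$$

For a set of tiles $S$, let $\Omega_S$ be the event $\|\mathbf E_{SS}\|_2\le1/2$. Define $\mathbf z^S=(\mathbf I+\mathbf E_{SS})^{-1}\mathbf t_S$ on $\Omega_S$, and $\mathbf z^S=\mathbf 0$ otherwise. We prove by induction on $|S|$ that

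$$\big\langle\|\mathbf z^S_b\|_2^2\big\rangle\le16Y_b\quad(b\in S),\tag{13}$$

$$\big\langle\|\mathbf E_{bS}\mathbf z^S\|_2^2\big\rangle\le Y_b\quad(b\notin S).\tag{14}$$

Both are trivial for $S=\emptyset$.

To prove (13), let $S'=S\setminus\{b\}$. We have $\Omega_S\subseteq\Omega_{S'}$, and on $\Omega_S$ block elimination gives

$$\mathbf z_b^S=\big[(\mathbf I+\mathbf E_{SS})^{-1}\big]_{bb}\big(\mathbf t_b-\mathbf E_{bS'}\mathbf z^{S'}\big).$$

The first factor has norm at most 2. Using (14) for $S'$, we obtain $\langle\|\mathbf z^S_b\|_2^2\rangle\le8\|\mathbf t_b\|_2^2+8Y_b\le16Y_b$.

To prove (14), note that $\mathbf E_{bS}$ is independent of $\mathbf z^S$. Given $\mathbf z^S$, the quantity $\|\mathbf E_{bS}\mathbf z^S\|_2^2$ is a sum of at most $2\ell^2$ independent exponential variables, whose means are bounded by (9). A sum of $m$ independent unit exponentials has $\nu$-th moment at most $(m+\nu)^\nu$. Minkowski's inequality, (13), and (12) then yield

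$$\big\langle\|\mathbf E_{bS}\mathbf z^S\|_2^2\big\rangle\le3\kappa\sum_{a\in S}\delta_{ab}^{-\alpha}\big\langle\|\mathbf z_a^S\|_2^2\big\rangle\le48\kappa c_\alpha Y_b.$$

This is at most $Y_b$ when $L_0$ is large enough, which completes the induction.

Finally, apply (14) to each pair $(\mathbf t_f,S_f)$ with $b\notin S_f$, and sum by Minkowski's inequality. By Markov's inequality, (11) fails on the event $\|\mathbf E\|_2\le1/2$ with probability at most $e^{-\nu}$. A union bound over the tiles finishes the proof. ■

### C. Overall Algorithm and Its Performance

The procedure is summarized in Table I. With $K=N$ users and $M$ requested contents, one iteration costs $\mathcal O(KMNL)$ operations, as in [2].

**TABLE I: ALGORITHM 1 – POPULARITY-LAYERED BEAMFORMING**

| Step | Operation |
|---|---|
| 1 | Run (3)–(4), and form $S_f$ and $\mathbf t_f$ as in Section III-A. |
| 2 | Compute the local precoders $\mathbf B_a$. |
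| 3 | For each requested $f$ in parallel, start from $\mathbf z=\mathbf 0$ and repeat $T$ times: $\mathbf z\leftarrow\mathbf z+\mathbf t_f-\mathbf H\mathbf B\mathbf z$, updating only the entries in $S_f$. |
| 4 | Output $\mathbf w_f=\mathbf B\mathbf z$. |

*Theorem 1: (Achievability)* Assume (6), $L\ge L_0(\alpha)$, and $\Phi=\Phi(\beta,\gamma)<\infty$. Take $T=\lceil\log_2(3N\sqrt{N\Phi})\rceil$. Then w.o.p. Algorithm 1 uses at most $\Lambda\beta N$ links and power at most $N\Phi$, and gives every user an SINR of at least $\gamma/\Lambda$. In particular,

$$P^\star(\Lambda\beta,\gamma/\Lambda)\le\Phi(\beta,\gamma).$$

*Proof:* Consider $1\le i\le J+1$ with $Q_i>0$, a tile $b$, and a radius $r=2^j\rho_i$ with $0\le j\le\log_2N$. Count the users with $f_k>F_i$ in the tiles $a$ satisfying $\delta_{ab}\le r$. The mean count is at most $4Q_ir^2\ell^2$, and $Q_ir^2\ge D_i\ge1$. Hence w.o.p., for all these choices,

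$$\text{the count is at most }8Q_ir^2\ell^2.\tag{15}$$

If $Q_{J+1}=0$, there are no such users for $i=J+1$, and the corresponding terms below vanish.

*Backhaul.* By (15), a user in layer $i$ claims at most $9\ell^2D_{i+1}$ uncached contents. Each claim costs at most $2\ell^2$ links. If $i(k)$ denotes the layer of user $k$, then

$$\mathbb E D_{i(k)+1}=\beta\sum_{i<J}\frac{Q_i-Q_{i+1}}{Q_i}+\beta\le\beta\Big(1+\ln\frac1{Q_J}\Big)\le2\beta\ln N.$$

The variables $D_{i(k)+1}$ are independent, and by (7) they are at most $\beta N^{1-2/\alpha}$. Their sum is therefore w.o.p. at most $4\beta N\ln N$. The number of links is $\lesssim\beta N\ln^5N$, which is below $\Lambda\beta N$.

*Power.* The iterates are partial sums of the Neumann series for (10), so they have norm at most $2\|\mathbf t_f\|_2$. Moreover, $\sum_f\|\mathbf t_f\|_2^2\le Np_0=N\ell^{-\alpha}\Phi$. By Lemma 2, the total power is $\lesssim N\Phi/\ell^2$, and hence at most $N\Phi$.

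*SINR.* First consider the exact solutions of (10). A user in layer $i$ and tile $b$ has signal $p_i$, and receives no interference from any content with $b\in S_f$. Every other content has $f>F_{i+1}$. Its requesters have targets at most $p_{\min\{i+1,J\}}$, and all lie in tiles with $\delta_{ab}>\rho_{i+1}$. Summing (11) over dyadic annuli with (15), the interference is

$$\lesssim\ell^2p_{\min\{i+1,J\}}\,Q_{i+1}\rho_{i+1}^{2-\alpha}=\frac{\ell^2p_{\min\{i+1,J\}}A_{i+1}}{\gamma}\le\frac{\ell^2p_i}{\gamma}.$$

The last step uses (8) when $i<J$, and $A_{J+1}\le1$ when $i=J$. The noise is at most $\ell^\alpha p_i/\gamma$, so the SINR is $\gtrsim\gamma/\ell^\alpha$.

Stopping after $T$ iterations changes each received amplitude by at most $3\cdot2^{-T}\|\mathbf t_f\|_2\le1/N$. There are at most $N$ contents and $p_i\ge1$, so this costs at most a constant factor in SINR. The SINR thus exceeds $\gamma/\Lambda$. ■

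## IV. Converse and Global Guarantee

A competing design may use distant BSs, exploit the fading, or spend its links unevenly. In this section, we show that none of these avoids the product (5).

*Theorem 2: (Converse)* Assume (6), and let $L\ge1$ be any fixed integer. With probability at least $1-1/N$,

$$P^\star(\beta,\gamma)\ge\Phi(\Lambda\beta,\gamma/\Lambda).$$

In particular, if the right-hand side is infinite, then (2) is infeasible at any power.

Until this theorem is proved, $D_i,Q_i,\rho_i,A_i,J$ refer to the recursion with parameters $(\Lambda\beta,\gamma/\Lambda)$. Thus $D_i\ge\Lambda$. Put $\varepsilon=(\ln N)^{-2}$.

We first select populations of interferers that request many different uncached contents. For $1\le i\le J$, there are numbers

$$0\le q_f^{(i)}\le\min\{q_f,\ Q_i/\lfloor D_i\rfloor\}\quad(f>C),\qquad\sum_{f>C}q_f^{(i)}=Q_i.\tag{16}$$

Indeed, if $q_{C+\lfloor D_i\rfloor}\ge Q_i/\lfloor D_i\rfloor$, we split $Q_i$ equally among the first $\lfloor D_i\rfloor$ uncached contents. Otherwise, we take $q_f^{(i)}=q_f$ for $f>C+D_i$ and zero elsewhere.

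Using auxiliary coins, put each user who requests $f>C$ into a set $U_i$ with probability $q_f^{(i)}/q_f$. Let $U_0$ contain all users. Then each user belongs to $U_i$ with probability $Q_i$, independently of the locations, the fading, and the other users.

Fix $1\le i\le J$. The interferers are $U=U_i$. The victims are either $V=U_{i-1}$ or, provided that $Q_i>Q_{i-1}/2$, the set $V=U_i$ itself. By (7), the square can be divided into equal *boxes* of side $r\in[\rho_i,2\rho_i]$. The expected numbers of interferers and victims in a box satisfy

$$m_U=Q_ir^2\ge\Lambda,\qquad r^2\ge m_V\ge\frac{Q_{i-1}\rho_i^2}{2}=\frac{\Lambda\beta}{2Q_i}.\tag{17}$$

W.o.p., every box $X$ has the following two properties.

1) The counts $|U\cap X|$ and $|V\cap X|$ lie within factors $1\pm\varepsilon$ of $m_U$ and $m_V$.
2) At most $\ln N$ users of $U\cap X$ request any one content.

The first follows from the Chernoff bound. For the second, (16) shows that each (content, box) count is binomial with mean $\mu\le8$. It reaches $j$ with probability at most $\mu8^{j-1}/j!$, and the means sum to at most $N$.

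Condition on the locations, requests, and coins. For a beamformer $\mathbf w$ with blocks $\mathbf w_n$, define

$$\psi_X(\mathbf w)=\sum_n\big(r+\mathrm{dist}(n,X)\big)^{-\alpha}\|\mathbf w_n\|_2^2.$$

We call $X$ *regular* for $\mathbf w$ if

$$|\mathbf h_k^H\mathbf w|^2\ge c_1\varepsilon\,\psi_X(\mathbf w)\quad\text{for all but a fraction }\varepsilon\text{ of }k\in V\cap X,\tag{18}$$

$$|\mathbf h_k^H\mathbf w|^2\le c_2\ell^2r^\alpha\psi_X(\mathbf w)\quad\text{for all users }k\in X.\tag{19}$$

Here $c_1,c_2>0$ are suitable constants depending on $(\alpha,L)$. In a regular box, a beam cannot reach one user strongly without also reaching most victims.

*Lemma 4: (Sparse Beams Are Mostly Regular)* With probability at least $1-N^{-3}$, every $\mathbf w\ne\mathbf 0$ is regular in all but $\lesssim s\ln N/(\varepsilon m_V)$ boxes, where $s$ is the number of its nonzero blocks.

*Proof:* See Appendix B. ■

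Since Lemma 4 holds for all beamformers simultaneously, it applies to designs that depend on the fading. Given a design, call a user $j\in U$ *regular* if its box is regular for $\mathbf w_{f_j}$.

*Lemma 5: (Amplification)* With probability at least $1-N^{-2}$, every design satisfying (2b) has the following properties.

(a) All but $\varepsilon|U|$ users of $U$ are regular.

(b) For any $P>0$, if a box $X$ contains at least $\varepsilon m_U$ regular users of $U$ with signal at least $P$, then all but a fraction $2\varepsilon$ of $V\cap X$ have signal at least $2A_iP$.

*Proof:* The contents requested in $U$ are uncached, so their beamformers have at most $\beta N$ nonzero blocks in total. By Lemma 4, property 2), and (17), the number of irregular users is

$$\lesssim\ln N\cdot\frac{\beta N\ln N}{\varepsilon m_V}\lesssim\frac{NQ_i\ln^4N}{\Lambda}.$$

Since $|U|\ge NQ_i/2$ and $\Lambda\ge\ln^8N$, this proves (a).

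For (b), let $\mathcal F$ be the set of contents requested by the given regular users. By property 2), $|\mathcal F|\ge\varepsilon m_U/\ln N\ge4$. By (19), each $f\in\mathcal F$ has $\psi_X(\mathbf w_f)\gtrsim P/(\ell^2r^\alpha)$.

For each such content, the inequality in (18) fails for at most a fraction $\varepsilon$ of the victims. Hence all but a fraction $2\varepsilon$ of the victims satisfy it for at least half of $\mathcal F$. After discarding its own content, such a victim still has at least $|\mathcal F|/4$ interfering contents. Its interference is therefore

$$\gtrsim\frac{\varepsilon m_U}{\ln N}\cdot\frac{\varepsilon P}{\ell^2r^\alpha}\gtrsim\frac{Q_i\rho_i^{2-\alpha}P}{\ln^7N}.$$

Its signal must be at least $\gamma$ times larger. As $\gamma Q_i\rho_i^{2-\alpha}=\Lambda A_i$, the signal is at least $2A_iP$. ■

*Proof of Theorem 2:* We distinguish two cases, which depend only on the recursion.

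*Case 1: $Q_i>Q_{i-1}/2$ for some $1\le i\le J$.* Apply Lemma 5 with $U=V=U_i$, and suppose that a feasible design exists. By (a), some box $X$ has at most a fraction $\varepsilon$ of irregular users.

Let $P\ge\gamma$ be the largest number such that at least half of $U\cap X$ have signal at least $P$. More than $\varepsilon m_U$ of these users are regular. By (b), at least half of $U\cap X$ have signal at least $2A_iP>P$, which contradicts the choice of $P$. Hence (2) is infeasible.

*Case 2: $Q_i\le Q_{i-1}/2$ for all $1\le i\le J$.* By (7), $J\le\log_2N$. Thus Lemma 5 holds simultaneously for all pairs $(U,V)=(U_i,U_{i-1})$ with the required probability.

Take a feasible design, and suppose that a fraction $\varphi$ of $U_i$ have signal at least $P$. Let $x$ be the fraction of boxes that satisfy the hypothesis of (b). Counting the regular users with signal at least $P$, by (a) and property 1), gives

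$$(\varphi-\varepsilon)(1-\varepsilon)\le x(1+\varepsilon)+\varepsilon$$

whenever $\varphi\ge\varepsilon$. Hence $x\ge\varphi-4\varepsilon$. By (b) and property 1), a fraction at least $\varphi-8\varepsilon$ of $U_{i-1}$ have signal at least $A_iP$.

Because of the noise, every user in $U_J$ has signal at least $\gamma$. Descend from $i=J$ to $i=1$, and note that $8\varepsilon J\le1/2$. At least $N/2$ users then have signal at least

$$\gamma\prod_{i\le J}A_i=\Lambda\,\Phi(\Lambda\beta,\gamma/\Lambda).$$

The sum of all signals is at most $\|\mathbf H\|_2^2\sum_f\|\mathbf w_f\|_2^2$. By Lemma 1, $\|\mathbf H\|_2^2\le\Lambda/2$ w.o.p., and the theorem follows. ■

Combining the two bounds gives a guarantee relative to the global optimum.

*Theorem 3: (Global Guarantee)* Assume (6), $\gamma\ge\Lambda^2$, and $L\ge L_0(\alpha)$. The following holds with probability at least $1-2/N$. If (2) is feasible, then Algorithm 1, run with parameters $(\Lambda\beta,\gamma/\Lambda)$, uses no more power than a globally optimal solution of (2). It uses at most $\Lambda^2\beta$ links per user and gives every user an SINR of at least $\gamma/\Lambda^2$.

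*Proof:* Apply Theorem 1 with $(\Lambda\beta,\gamma/\Lambda)$, and compare its power with Theorem 2. ■

The SINR loss in Theorem 3 is a rate loss of $\mathcal O(\log\log N)$ bits per user.

*Remark 1:* The converse also constrains other cache placements. If each BS stores any $C$ contents, a design with $\beta N$ links has at most $(\beta+C)N$ nonzero blocks. Its power is therefore bounded below by Theorem 2 with no cache and budget $\beta+C$.

## V. Scaling Laws

We now evaluate the tradeoff as $\gamma\to\infty$. Fix $L\ge L_0(\alpha)$, and assume that

$$N\ge\gamma^{\omega}\ \text{ for a fixed }\omega>\tfrac{2}{\alpha-2},\qquad\ln N=\gamma^{o(1)}.\tag{20}$$

Write $\beta=\gamma^\theta$ and $C+1=\gamma^{\chi+o(1)}$, with fixed $\theta,\chi\ge0$.

*Theorem 4: (Backhaul Threshold and Power Exponent)* Assume (20). In each case below, with probability tending to one, problem (2) is infeasible if $\theta<\theta^\star$, whereas $P^\star=\gamma^{p(\theta)+o(1)}$ if $\theta>\theta^\star$.

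1) *User-centric transmission.* If all users request distinct uncached contents, then $\theta^\star=2/(\alpha-2)$ and $p(\theta)=1$.

2) *Zipf parameter $0\le\tau\le1$.* If $q_f\propto f^{-\tau}$ on a library of $\lceil\gamma^\phi\rceil$ contents, with fixed $\phi>\chi$, then $\theta^\star=\min\{\phi,2/(\alpha-2)\}$ and $p(\theta)=1$.

3) *Zipf parameter $\tau>1$.* If $q_f\propto f^{-\tau}$ for all $f\ge1$, then

$$\theta^\star=\left[\min\left\{\frac{2(2-\tau)}{\alpha\tau-2},\ \frac{2-2(\alpha-1)(\tau-1)\chi}{\alpha-2}\right\}\right]_+,\qquad p(\theta)=1+\sum_{i\ge1}[\Delta_i]_+,\tag{21}$$

where $[x]_+=\max\{x,0\}$, $u_0=0$, $u_i=\max\{\chi,\ \theta+(\tau-1)u_{i-1}\}$, and

$$\Delta_i=1-\frac\alpha2(\tau-1)u_i-\Big(\frac\alpha2-1\Big)\big(\theta+(\tau-1)u_{i-1}\big).$$

*Proof:* See Appendix C. ■

First, Theorem 4 shows that a tradeoff between the two exponents requires concentrated requests. In cases 1) and 2), extra power cannot lower the backhaul exponent. Without caching, case 3) simplifies to

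$$p(\theta)=1+\sum_{i\ge1}\Big[1-\Big(\frac{\alpha\tau}{2}-1\Big)\theta\sum_{j=0}^{i-1}(\tau-1)^j\Big]_+.\tag{22}$$

For $1<\tau<2$, this is a convex curve with infinitely many linear pieces, and each new piece corresponds to one more power layer. The minimum power exponent $p=1$ requires $\theta\ge2/(\alpha\tau-2)$. Extra power reduces this exponent by the further factor $2-\tau$, and $p(\theta)$ tends to $1/(2-\tau)$ at the threshold. For $\tau\ge2$, every positive backhaul exponent is feasible with polynomial power, even without a cache.

Second, the effect of the cache has a threshold of its own. For $1<\tau<2$, most-popular caching leaves $\theta^\star$ unchanged up to $\chi=2/(\alpha\tau-2)$. It then lowers $\theta^\star$ linearly, reaching zero at $\chi=1/((\alpha-1)(\tau-1))$.

For illustration, take the path-loss exponent $\alpha=3.76$ used in [2]. User-centric transmission has backhaul exponent $1.14$. With $\tau=1.5$ and no cache, content-centric transmission has exponent $0.55$ at power $\gamma^{1+o(1)}$, and approaches $0.27$ as the power exponent approaches $2$.

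## VI. Conclusions

The backhaul–power tradeoff of content-centric sparse multicast beamforming was determined for a large random C-RAN with most-popular caching and arbitrary popularity. Over the range (6), and with sufficiently many antennas per BS, a first-order algorithm matches a converse for all linear designs, up to polylogarithmic factors in backhaul and SINR. These factors make the results scaling laws rather than numerical predictions for small networks. Budgets below one link per user, small antenna numbers in the achievability proof, and optimized cache placement remain open.

## Appendix A

*Proof of Lemma 1:* For $r=1,2,4,\dots$, let $\mathbf Z^{(r)}$ retain the blocks with $r\le\delta_{ab}<2r$. Group the tiles into squares of at most $r\times r$ tiles. A retained block joins squares whose coordinates differ by at most 2. Thus $\mathbf Z^{(r)}$ is a sum of 25 matrices, each of which is block diagonal up to permutations.

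Each diagonal block $\mathbf M$ has dimensions at most $d=\mu r^2\ell^2$. For unit vectors $\mathbf x,\mathbf y$, the variable $\mathbf x^H\mathbf M\mathbf y$ is Gaussian with variance at most $vr^{-\alpha}$. Take $1/4$-nets of the two unit spheres, each of size at most $9^{2d}$. The norm of $\mathbf M$ is at most twice the maximum of $|\mathbf x^H\mathbf M\mathbf y|$ over the nets [16, Ch. 4]. Therefore,

$$\Pr\{\|\mathbf M\|_2^2>40\,d\,vr^{-\alpha}\}\le9^{4d}e^{-10d}\le e^{-\ell^2}.$$

W.o.p., it follows that $\|\mathbf Z^{(r)}\|_2\le c_\alpha\sqrt{\mu v}\,\ell\,r^{1-\alpha/2}$ for all $r$. The sum over $r$ converges because $\alpha>2$. For $\mathbf H$, take $\mu=2L$ and $v=3^\alpha$. ■

*Proof of Lemma 2:* The local channel matrix has at most $18\ell^2$ rows and at least $L\ell^2/2$ columns. Its entries have variance at least $v_0=(4\ell)^{-\alpha}$. It is therefore distributed as $\mathbf H_0+\sqrt{v_0}\,\mathbf G$, where $\mathbf G$ has i.i.d. $\mathcal{CN}(0,1)$ entries and is independent of $\mathbf H_0$.

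Condition on $\mathbf H_0$, and restrict the matrix to the kernel of $\mathbf H_0$. For $L\ge72$, this kernel has dimension $u'\ge L\ell^2/4$. The restriction is $\sqrt{v_0}$ times a standard Gaussian matrix, and restricting cannot increase the smallest singular value.

There is an absolute constant $c_0$ such that a standard complex Gaussian $u\times u'$ matrix with $u'\ge c_0u$ has $\sigma_{\min}^2\ge u'/4$, except with probability $2e^{-u'/c_0}$ [16, Ch. 4]. Hence, for large $L$, w.o.p. the local channel has $\sigma_{\min}^2\ge v_0L\ell^2/16$. This bounds its pseudo-inverse as claimed. ■

## Appendix B

*Proof of Lemma 4:* Let $\mathbf w^X$ be obtained from $\mathbf w$ by deleting the blocks of the BSs within distance $r$ of $X$. First fix a unit vector $\mathbf w$. For a user $k\in X$, the variable $\mathbf h_k^H\mathbf w$ is Gaussian with variance at least $3^{-\alpha}\psi_X(\mathbf w)$. The variable $\mathbf h_k^H\mathbf w^X$ has variance at most $2^\alpha\psi_X(\mathbf w)$.

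Call $X$ *bad* if one of the following occurs:

1) more than a fraction $\varepsilon$ of $V\cap X$ have $|\mathbf h_k^H\mathbf w|^2<e^{-2}3^{-\alpha}\varepsilon\,\psi_X(\mathbf w)$;
2) some user $k\in X$ has $|\mathbf h_k^H\mathbf w^X|^2>2^\alpha r^\alpha\psi_X(\mathbf w)$.

Each victim satisfies the inequality in 1) independently, with probability at most $e^{-2}\varepsilon$. The binomial tail bound shows that 1) has probability at most $e^{-\varepsilon|V\cap X|}\le e^{-\varepsilon m_V/2}$. Event 2) has probability at most $Ne^{-r^\alpha}\le Ne^{-m_V}$.

Different boxes involve disjoint rows of $\mathbf H$, and are therefore independent. There are at most $N$ boxes, and $\varepsilon m_V\ge\frac12\ln^6N$. Hence, for every integer $u\ge1$,

$$\Pr\{\text{at least }u\text{ boxes are bad}\}\le\big(Ne^{-\varepsilon m_V/3}\big)^u\le e^{-\varepsilon m_Vu/4}.\tag{23}$$

The unit vectors with at most $s$ nonzero blocks have an $N^{-\alpha-1}$-net of size at most

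$$N^s(3N^{\alpha+1})^{2Ls}\le N^{cs},\qquad c=c(\alpha,L).$$

Apply (23) with $u=\lceil4(c+4)s\ln N/(\varepsilon m_V)\rceil$, and sum over the net and over $s$. Except with probability $2N^{-4}$, every net point has fewer than $4(c+4)s\ln N/(\varepsilon m_V)$ bad boxes. Assume also that $\|\mathbf H\|_2\lesssim\ell$, as in Lemma 1.

Now replace an arbitrary unit vector by its nearest net point. This changes $|\mathbf h_k^H\mathbf w|$, $|\mathbf h_k^H\mathbf w^X|$, and $\sqrt{\psi_X(\mathbf w)}$ by $\lesssim\ell N^{-\alpha-1}$. Since $\psi_X(\mathbf w)\ge(3\sqrt N)^{-\alpha}$, these changes are negligible compared with $\sqrt{\varepsilon\psi_X(\mathbf w)}$.

In every box that is not bad for the net point, we thus obtain (18) and $|\mathbf h_k^H\mathbf w^X|^2\lesssim r^\alpha\psi_X(\mathbf w)$. Moreover,

$$|\mathbf h_k^H(\mathbf w-\mathbf w^X)|^2\le\|\mathbf H\|_2^2\,(2r)^\alpha\psi_X(\mathbf w),$$

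which gives (19). Both conditions are invariant under scaling of $\mathbf w$, so the lemma follows. ■

## Appendix C

*Proof of Theorem 4:* By (20), $\Lambda=\gamma^{o(1)}$. For $\theta>0$, Theorem 1 applies with parameters $(\beta/\Lambda,\Lambda\gamma)$. Together with Theorem 2, it gives

$$\Phi(\Lambda\beta,\gamma/\Lambda)\le P^\star(\beta,\gamma)\le\Phi(\beta/\Lambda,\Lambda\gamma).$$

The lower bound also holds for $\theta=0$. It suffices to evaluate $\Phi$ with both arguments perturbed by factors $\gamma^{o(1)}$.

For case 1), take $C=0$ and uniform popularity on $N^3$ contents. The requests are then distinct with probability tending to one, and their labels do not affect (2). If $\theta>2/(\alpha-2)$, then $A_1<1$, so $\Phi=\gamma^{1+o(1)}$. If $\theta<2/(\alpha-2)$, induction gives $Q_i\ge1/2$ and $D_i\le2D_1\le N$ for all $i$. Then

$$A_i\ge\gamma^{1-(\alpha/2-1)\theta-o(1)}>1\tag{24}$$

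uniformly in $i$, and $\Phi=\infty$.

For case 2), if $\theta>\theta^\star$, then $A_1<1$, either by (4) or because $Q_1=0$. For $\theta<\theta^\star$, note that $Q(x)\ge\gamma^{-o(1)}$ uniformly for $x\le\gamma^\phi/2$. Induction gives $D_i\le\gamma^{\theta+o(1)}$ and $C+D_i\le\gamma^\phi/2$ for all $i$. Hence (24) holds again.

For case 3), $Q(x)$ is within constant factors of $x^{1-\tau}$ for $x\ge1$. For each fixed $i$, it follows that

$$Q_i=\gamma^{-(\tau-1)u_i+o(1)},\qquad D_i=\gamma^{\theta+(\tau-1)u_{i-1}+o(1)},\qquad A_i=\gamma^{\Delta_i+o(1)}.$$

If $\tau\ge2$ and $\theta>0$, then $u_i\to\infty$ and $\Delta_i\to-\infty$. If $\tau<2$, then $u_i$ increases to $\bar u=\max\{\chi,\theta/(2-\tau)\}$, and $\Delta_i$ decreases to

$$\bar\Delta=1-\Big(\frac\alpha2-1\Big)\theta-(\alpha-1)(\tau-1)\bar u.$$

This is the minimum of two decreasing affine functions of $\theta$, whose zeros are the two fractions in (21).

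Thus, for $\theta>\theta^\star$, some $\Delta_i$ is negative. Since $A_i$ is nonincreasing, only a bounded number of factors in (5) exceed one, and $\Phi=\gamma^{p(\theta)+o(1)}$.

Finally, if $0\le\theta<\theta^\star$, then $\tau<2$ and $\bar\Delta>0$. Put $\bar d=\theta+(\tau-1)\bar u\le\bar u$, and fix a small $\zeta>0$. The bound $D_i\le\gamma^{\bar d+\zeta}$ holds for $i=1$. Whenever it holds,

$$Q_i\ge\gamma^{-(\tau-1)(\bar u+\zeta)-o(1)},\qquad D_{i+1}\le\gamma^{\bar d+(\tau-1)\zeta+o(1)}\le\gamma^{\bar d+\zeta},$$

where the $o(1)$ terms do not depend on $i$. The bound therefore holds for all $i$, and $A_i\ge\gamma^{\bar\Delta-\mathcal O(\zeta)-o(1)}>1$ for all $i$. Hence $\Phi=\infty$. ■
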